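\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathrm{I}_d}
\newcommand{\Nd}{\mathrm{N}_d}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\begin{center}
{\LARGE\sc A lower bound for the Henze--Visagie test for normality, and a weight that is optimal up to logarithms against normal mixtures\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
The Henze--Visagie tests for $d$-variate normality are based on the empirical moment generating function and a weight $\exp(-\gamma|t|^2)$, $\gamma>2$. For fixed $d$, and up to powers of $\log n$, we determine which members of a large class of normal mixtures these tests detect from $n$ observations. Apart from a contamination of mass $n^{-1/2}$, the mixtures have a bounded number of components or a common mean, and no component is much narrower than the bulk. If $h$ is the Hellinger distance of a mixture from the normal family, every test needs at least of the order of $h^{-2}$ observations. Up to logarithms, $h^{-2\theta}$ observations suffice for the Henze--Visagie test, where $\theta=2-2/\gamma$, and two-component mixtures show that no smaller exponent does. The recommended value $\gamma=5$ gives $\theta=8/5$. An explicit average of the statistics over $\gamma>2$ keeps a limit null distribution of the same type and has exponent $1$. In particular, it attains the Ingster--Donoho--Jin detection boundary with unknown mean and covariance matrix, which no fixed $\gamma>2$ does.

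\medskip
\noindent{\it Keywords.} Test for multivariate normality; moment generating function; normal mixture; Hellinger distance; detection boundary; weighted $L^2$-statistic

\noindent 2010 AMS classification: 62H15, 62G20.
}

\section{Introduction}

Tests for normality are usually compared by simulating their power against a list of alternatives, and normal mixtures appear on most such lists. A simulation can rank the tests under study, but it does not tell how far they are from the best possible test. This paper answers the latter question, asymptotically, for the tests of Henze and Visagie \cite{HV}.

Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) random vectors in $\RR^d$ with an absolutely continuous law $P$, where $d\ge1$ is fixed. The hypothesis $H_0$ states that $P$ belongs to the class ${\cal N}_d$ of non-degenerate normal laws. For $n\ge d+1$, let $\overline X_n$ and $S_n$ be the sample mean and the sample covariance matrix (with divisor $n$), and put
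\[
Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad M_n(t)=\frac1n\sum_{j=1}^n\e^{t^\top Y_{n,j}}.
\]
The moment generating function (MGF) of $\Phi:=\Nd(0,\I)$ solves $m'(t)=tm(t)$, where $m'$ is the gradient. Writing $|\cdot|$ for the Euclidean norm of vectors and the spectral norm of matrices, we study the affine invariant statistics
\begin{equation}\label{stat}
T_n=n\int|M_n'(t)-tM_n(t)|^2w(t)\,\dd t,\qquad w(t)=\frac{\e^{-\gamma|t|^2}}{(1+|t|^2)^{\kappa}},
\end{equation}
where $\gamma\ge2$ and $\kappa\ge0$. Given $\alpha\in(0,1)$, let $c_n$ be the $(1-\alpha)$-quantile of $T_n$ under $H_0$, and let $\pi_n(P)=\PP(T_n>c_n)$ be the power at $P$.

For $\kappa=0$, (\ref{stat}) is the statistic $T_{n,\gamma}$ of \cite{HV}. For $\gamma>2$, that paper derives the limit null distribution and proves consistency against fixed alternatives with a finite MGF. Its simulations include two-component normal mixtures and lead to the recommendation $\gamma=5$. Related statistics are reviewed in \cite{EH}. The other case of special interest is $\gamma=2$, $\kappa=d+1$. By the gamma integral, this statistic equals
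\begin{equation}\label{star}
T_n^*=\frac1{d!}\int_0^\infty T_{n,2+s}\,s^d\e^{-s}\,\dd s ,
\end{equation}
and so it is an average of the statistics of \cite{HV} over their range of validity.

Our benchmark is the Hellinger distance from the hypothesis,
\[
h(P)=\inf_{Q\in{\cal N}_d}H(P,Q),\qquad H^2(P,Q)=\int\big(\sqrt{\dd P}-\sqrt{\dd Q}\big)^2 .
\]
No test, not even one designed for $P$, has non-trivial power if $nh(P)^2\to0$. We show that the power of $T_n$ is governed by a different quantity. Let $\varphi$ be the density of $\Phi$, let $p_a$ be the density of $a(X)$ for an invertible affine map $a$, and put
\begin{equation}\label{defD}
J_\gamma(f)=\int\min\big\{|f(x)|,\,f(x)^2\e^{|x|^2/\gamma}\big\}\,\dd x,\qquad D_\gamma(P)=\inf_aJ_\gamma(p_a-\varphi).
\end{equation}
For the tests $T_{n,\gamma}$, $\gamma>2$, and $T_n^*$, the main results are as follows.
\begin{enumerate}
\item[a)] The power tends to $\alpha$ along every sequence of alternatives for which $nD_\gamma$ is below a negative power of $\log n$ (Theorem \ref{thmlower}).
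\item[b)] The power tends to $1$ if $nD_\gamma$ exceeds a power of $\log n$, uniformly over a class of normal mixtures (Theorem \ref{thmupper}). The class contains all mixtures of $k$ normal laws whose covariance matrices agree up to a fixed factor, with no restriction on the weights or the means.
\item[c)] On this class, $h^{-2\theta}$ observations suffice up to logarithms, where $\theta=2-2/\gamma$, and the exponent $\theta$ cannot be lowered (Theorem \ref{thmexp}). Thus each $\gamma>2$ loses a power of the sample size, while $T_n^*$ loses at most a logarithmic factor.
\end{enumerate}

The detection of normal mixtures has mainly been studied for sparse contamination of a known law. The detection boundary is due to Ingster \cite{Ing}, and Donoho and Jin \cite{DJ} showed that higher criticism attains it. Heteroscedastic and general contaminations are treated in \cite{CJJ} and \cite{CW}, and multivariate ones in \cite{Kot} and \cite{LMM2}. Univariate two-component mixtures with unknown means and known variance are the subject of \cite{LMM1}, and \cite{VA} deals with sparse mean differences in high dimensions. The procedures in these papers are designed for the respective mixture model. In b) and c), mean and covariance matrix are unknown, any fixed number of components with unequal covariance matrices is allowed, and dense and sparse mixtures are covered together. Moreover, optimality refers to each single alternative. We know of no earlier result of this kind for a weighted $L^2$-test for normality.

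Section \ref{secnull} provides what is needed under $H_0$. Sections \ref{seclower} and \ref{secupper} prove a) and b). Section \ref{secgamma} contains c) and the detection boundary for each $\gamma$. Conclusions are drawn in Section \ref{secconcl}, and three technical propositions are proved in Section \ref{secapp}.

Throughout, $\ell=\log n$. Constants $C$ may change from line to line and depend only on the fixed parameters of the statement at hand. We write $A\lesssim B$ if $A\le\ell^CB$ for all $n\ge n_0$, where $C$ and $n_0$ are such constants.

\section{The null distribution of $T_n$}\label{secnull}

Let ${\cal H}$ be the Hilbert space of $\RR^d$-valued functions that are square integrable with respect to $w(t)\,\dd t$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Putting $\psi_x(t)=\e^{t^\top x}(x-t)$, we have
\[
T_n=\|W_n\|^2,\qquad W_n=\frac1{\sqrt n}\sum_{j=1}^n\psi_{Y_{n,j}}.
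\]
The map $x\mapsto\psi_x$ is smooth, and completing the square in $t$ gives
\begin{align}
\|\partial_x^\nu\psi_x\|&\le C(1+|x|)^{|\nu|+1}\e^{|x|^2/(2\gamma)},\qquad |\nu|\le2,\label{psi1}\\
|\langle\psi_x,\psi_y\rangle|&\le C(1+|x|+|y|)^2\,\e^{|x+y|^2/(4\gamma)}.\label{psi2}
\end{align}
The right-hand side of (\ref{psi1}), multiplied by any polynomial, is $\Phi$-integrable.

We call the weight \emph{regular} if $\gamma>2$, or if $\gamma=2$ and $\kappa>1+d/2$. The weight of $T_n^*$ is regular. For $\gamma>2$ and $\kappa=0$, part b) of the next result is Theorem 2.1 of \cite{HV}, and we use the linearization found there.

\begin{thm}\label{thmnull}
Let $\gamma\ge2$ and $\kappa\ge0$.
\begin{enumerate}
\item[a)] We have $c_n=O(\ell^{1+d/2})$.
\item[b)] If the weight is regular and $P=\Phi$, then $W_n$ converges in distribution to a centred Gaussian element $W$ of ${\cal H}$. The law of $\|W\|^2$ is continuous, and $c_n$ converges to its $(1-\alpha)$-quantile.
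\end{enumerate}
\end{thm}

\noindent{\sc Proof.} Let $P=\Phi$. Then $Y_{n,j}=X_j+B_nX_j+b_n$, where
\[
B_n=-\frac1{2n}\sum_{j=1}^n(X_jX_j^\top-\I)+O_\PP(n^{-1}),\qquad b_n=-\overline X_n+O_\PP(n^{-1}).
\]
With probability tending to one, $\max_j|X_j|\le2\sqrt\ell$, and each point $y$ between $X_j$ and $Y_{n,j}$ satisfies $|y|^2\le|X_j|^2+1$. Expand $\psi_{Y_{n,j}}$ about $X_j$. By (\ref{psi1}), the second-order remainders contribute $O_\PP(n^{-1/2})$ to $W_n$, and the law of large numbers in ${\cal H}$ applies to the coefficients of $\sqrt nB_n$ and $\sqrt nb_n$ in the first-order terms. For symmetric $B$, the mean of the derivative of $\psi_x(t)$ at $x=X$ in the direction $BX+b$ is $\e^{|t|^2/2}(2Bt+b)$. Hence
\begin{equation}\label{lin}
W_n=\frac1{\sqrt n}\sum_{j=1}^n(\psi_{X_j}-\zeta_j)+o_\PP(1),
\end{equation}
where $\zeta_j(t)=\e^{|t|^2/2}\big((X_jX_j^\top-\I)t+X_j\big)$. Both $\psi_{X_j}$ and $\zeta_j$ are centred, and $\BE\|\zeta_j\|^2<\infty$.

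Since $\BE|\psi_X(t)|^2=\e^{2|t|^2}(d+|t|^2)$, regularity implies $\BE\|\psi_X\|^2<\infty$, and the central limit theorem in ${\cal H}$ applies. The limit $W$ does not vanish, so $\|W\|^2$ has a continuous law with support $[0,\infty)$. This proves b).

For a), we may replace $\psi_{X_j}$ in (\ref{lin}) by $\psi_{X_j}{\bf 1}\{|X_j|\le2\sqrt\ell\}$. By (\ref{psi1}), this element has second moment $O(\ell^{1+d/2})$. Because $\BE\psi_X=0$, the norm of its mean is at most $C\int_{|x|>2\sqrt\ell}(1+|x|)\e^{-|x|^2/4}\dd x\lesssim n^{-1}$. Thus $T_n=O_\PP(\ell^{1+d/2})$. \bewend

\section{A lower bound}\label{seclower}

In this section the alternatives need not be mixtures. We first note that, for each Borel set $B$,
\begin{equation}\label{L1}
\int_B|f|\le J_\gamma(f)+\Big(J_\gamma(f)\int_B\e^{-|x|^2/\gamma}\,\dd x\Big)^{1/2}.
\end{equation}
To see this, distinguish whether or not $|f(x)|>\e^{-|x|^2/\gamma}$, and use the Cauchy--Schwarz inequality in the second case.

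\begin{thm}\label{thmlower}
Let the weight be regular, and let $(P_n)$ be any sequence of absolutely continuous laws such that $n(\log n)^{2+d/2}D_\gamma(P_n)\to0$. Then $\pi_n(P_n)\to\alpha$.
\end{thm}

\noindent{\sc Proof.} By affine invariance, we may assume that the density of $P_n$ is $\varphi+f$, where $nJ_\gamma(f)\le\eta$ and $\eta=\eta_n>0$ satisfies $\eta\ell^{2+d/2}\to0$. Put
\[
E=\big\{x:|x|^2\le\gamma\ell,\ |f(x)|\le\e^{-|x|^2/\gamma}\big\},\qquad f_E=|f|{\bf 1}_E .
\]
Then $\int f_E^2\e^{|x|^2/\gamma}\le\eta/n$. From (\ref{L1}) and the Cauchy--Schwarz inequality we obtain, for large $n$,
\begin{equation}\label{fE}
\int f_E\le C\sqrt{\eta/n},\qquad n\int_{E^c}|f|+\int f_E\,\e^{|x|^2/\gamma}\le C\big(\eta\ell^{d/2}\big)^{1/2}.
\end{equation}

Let $(X_j,X_j')$, $j\le n$, be independent maximal couplings of $P_n$ and $\Phi$. On the event $\{X_j\ne X_j'\}$, the vectors $X_j$ and $X_j'$ have the sub-probability densities $f^+$ and $f^-$, respectively. By (\ref{fE}), with probability tending to one, both members of each unequal pair lie in $E$. We work on this event. The number of unequal pairs is $O_\PP(\sqrt{n\eta})$.

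Let $a_n(x)=S_n^{-1/2}(x-\overline X_n)$, and define $a_n'$ and $W_n'$ in the same way as $a_n$ and $W_n$, but from the sample $X_1',\ldots,X_n'$. The first two moments of the two samples, and hence the coefficients of $a_n$ and $a_n'$, differ by $O_\PP(\ell\sqrt{\eta/n})$. In particular, the coefficients of both maps are within $O_\PP(n^{-1/2})$ of those of the identity. We have $W_n-W_n'=\Delta_1+\Delta_2$, where
\[
\Delta_1=\frac1{\sqrt n}\sum_{j=1}^n\big(\psi_{a_n(X_j)}-\psi_{a_n(X_j')}\big),\qquad
\Delta_2=\frac1{\sqrt n}\sum_{j=1}^n\big(\psi_{a_n(X_j')}-\psi_{a_n'(X_j')}\big).
\]
As in the proof of Theorem \ref{thmnull}, the mean value inequality and (\ref{psi1}) yield
\[
\|\Delta_2\|\le O_\PP(\ell\sqrt\eta)\,\frac1n\sum_{j=1}^n(1+|X_j'|)^3\e^{|X_j'|^2/(2\gamma)}=o_\PP(1).
\]

To treat $\Delta_1$, let $\xi_j$ be the restriction to $E$ of ${\bf 1}\{X_j\ne X_j'\}(\delta_{X_j}+\delta_{X_j'})$. These random measures are i.i.d., and their mean has density $f_E$. Put
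\[
G(x,y)=\e^{|x+y|^2/(4\gamma)}=\e^{|x|^2/(2\gamma)}\,\e^{|y|^2/(2\gamma)}\,\e^{-|x-y|^2/(4\gamma)}.
\]
By (\ref{psi2}), with probability tending to one,
\[
\|\Delta_1\|^2\le\frac{C\ell}n\sum_{i,j=1}^n\iint G\,\dd\xi_i\,\dd\xi_j .
\]
For $i\ne j$, Young's convolution inequality bounds the mean of the double integral by $C\int f_E^2\e^{|x|^2/\gamma}\le C\eta/n$. For $i=j$, we use $2G(x,y)\le G(x,x)+G(y,y)$, which gives the bound $2\int f_E\e^{|x|^2/\gamma}$. Therefore
\[
\|\Delta_1\|^2=O_\PP\big(\ell\eta+\ell(\eta\ell^{d/2})^{1/2}\big)=o_\PP(1),
\]
and the assertion follows from Theorem \ref{thmnull} b). \bewend

\section{Power against normal mixtures}\label{secupper}

We now prove a converse of Theorem \ref{thmlower}. Fix an integer $k\ge1$ and a number $L\ge1$, and write $\preceq$ for the Loewner order. Let ${\cal M}_n(k,L)$ be the class of laws
\[
P=\int\Nd(\mu,\Sigma)\,\Pi(\dd\mu,\dd\Sigma)
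\]
whose mixing distribution $\Pi$ has the following two properties.
\begin{enumerate}
\item[(A1)] There is a Borel set $\Theta_0$ with $\Pi(\Theta_0)\ge1-n^{-1/2}$ such that $\Theta_0$ has at most $k$ elements, or $\mu$ is constant on $\Theta_0$.
\item[(A2)] There is a positive definite matrix $\Sigma_0$ such that $\Pi(\Sigma\succeq\Sigma_0)=1$ and $\Pi(\Sigma\preceq L\Sigma_0)\ge1/L$.
\end{enumerate}
This class is affine invariant. It contains each mixture of $k$ normal laws with $\Sigma_0\preceq\Sigma_j\preceq L\Sigma_0$, and each scale mixture that satisfies (A2). For $L\ge2$ and $n\ge4$, it also contains each contamination of $\Phi$, of mass at most $n^{-1/2}$, by the convolution of an arbitrary law with $\Nd(0,\I/L)$.

\begin{thm}\label{thmupper}
Let $\gamma\ge2$ and $\kappa\ge0$. There are constants $C$ and $n_0$, depending only on $d,\alpha,\gamma,\kappa,k,L$, such that $\pi_n(P)\ge1-2/n$ whenever $n\ge n_0$, $P\in{\cal M}_n(k,L)$ and $nD_\gamma(P)\ge(\log n)^C$.
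\end{thm}

\noindent{\sc Proof.} The idea is to compare $P$ and the empirical law $\widehat P$ on half-spaces, in the relative sense that also underlies higher criticism. Such a comparison is affine invariant, so that no expansion of the scaled residuals is needed.

We use the Vapnik--Chervonenkis inequalities for relative deviations, see Theorem 5.1 of \cite{BBL}. For a class of sets with shatter coefficient $\mathbb S$, each of the suprema of $(P(A)-\widehat P(A))/\sqrt{P(A)}$ and of $(\widehat P(A)-P(A))/\sqrt{\widehat P(A)}$ is at most $2\{(\log\mathbb S(2n)+\log(4/\delta))/n\}^{1/2}$, with probability at least $1-\delta$. Open half-spaces satisfy $\mathbb S(2n)\le(2n+1)^{d+1}$. Hence, with probability at least $1-2/n$,
\begin{equation}\label{VC}
\Big|\sqrt{\widehat P(A)}-\sqrt{P(A)}\Big|\le\lambda:=C\sqrt{\ell/n}\quad\text{for each open half-space }A.
\end{equation}

Fix a sample that satisfies (\ref{VC}) and $T_n\le c_n$. It suffices to deduce that $nD_\gamma(P)\lesssim1$. Transform both the sample and $P$ by the map $x\mapsto S_n^{-1/2}(x-\overline X_n)$, which is now a fixed affine map. Keeping the notation, we obtain a law $P\in{\cal M}_n(k,L)$ with density $p$, and points $y_1,\ldots,y_n$ with empirical law $\widehat P$, for which (\ref{VC}) holds. By Theorem \ref{thmnull} a), the MGF $M$ of $\widehat P$ satisfies
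\begin{equation}\label{small}
\int|M'(t)-tM(t)|^2w(t)\,\dd t\lesssim n^{-1}.
\end{equation}
The rest of the proof is deterministic. We show that (\ref{VC}) and (\ref{small}) imply $J_\gamma(p-\varphi)\lesssim n^{-1}$.

For a component $(\mu,\Sigma)$ and $z\in\CC^d$, put
\begin{equation}\label{defq}
q(z)=\mu^\top z+\tfrac12z^\top(\Sigma-\I)z .
\end{equation}
Proposition \ref{propdec} provides a constant $\sigma_0>0$, a radius $R=O(\sqrt\ell)$ and a set $\Theta_*$ with the following properties:
\begin{align}
&\Pi(\Sigma\succeq\sigma_0^2\I)=1,\qquad P(|x|>R)+\Phi(|x|>R)\lesssim n^{-1},\label{dec1}\\
&|\mu|+|\Sigma-\I|\le1/\ell\quad\text{for }(\mu,\Sigma)\in\Theta_*,\label{dec2}\\
&|F_*(z)|\lesssim n^{-1/2}(1+|z|)^C\e^{C|z|^2/\ell},\qquad z\in\CC^d,\label{dec3}
\end{align}
where $F_*(z)=\int_{\Theta_*}\e^{q(z)}\,\dd\Pi-1$. Write $P=P_*+V$, where $P_*$ collects the components in $\Theta_*$. Let $p_*$ and $v$ be the densities of the non-negative measures $P_*$ and $V$.

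\medskip
\noindent{\it The part $P_*$.} Let $Z$ have the law $\Phi$. Fourier inversion along $x+\mathrm i\RR^d$ shows that $\Nd(\mu,\Sigma)$ has the density $\varphi(x)\,\BE\,\e^{q(x+\mathrm iZ)}$. Thus $p_*(x)/\varphi(x)-1=\BE F_*(x+\mathrm iZ)$, and (\ref{dec3}) gives
\begin{equation}\label{pstar}
|p_*(x)-\varphi(x)|\lesssim n^{-1/2}\varphi(x),\qquad|x|\le R.
\end{equation}

\noindent{\it The tails of $V$.} Fix a unit vector $u$ and $r\in(0,R]$. Let $A(s)$, $B(s)$ and $V_u(s)$ be the masses that $\widehat P$, $P_*$ and $V$ assign to $\{y:u^\top y>s\}$. We claim that
\begin{equation}\label{Vtail}
V_u(r)\lesssim n^{-1}+n^{-1/2}\e^{-r^2/(2\gamma)}.
\end{equation}
We may assume $V_u(r)\ge16\lambda^2$. Since $(\sqrt b-\lambda)_+^2\ge b-2\lambda\sqrt b$ for $b\ge0$, inequality (\ref{VC}) yields both
\[
A\ge B-2\lambda\sqrt B\qquad\text{and}\qquad A\ge B-2\lambda\sqrt B+V_u-2\lambda\sqrt{V_u}.
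\]
Using the first bound for $s>r$ and the second for $s\le r$, we obtain
\[
A(s)-B(s)\ge\tfrac12V_u(r){\bf 1}\{s\le r\}-2\lambda\sqrt{B(s)},\qquad s\in\RR .
\]
Put $\tau=r/\gamma$, multiply by $\tau\e^{\tau s}$ and integrate over $\RR$. The result is
\begin{equation}\label{key}
\tfrac12V_u(r)\e^{\tau r}\le M(\tau u)-\e^{\tau^2/2}\big(1+F_*(\tau u)\big)+2\lambda\int\tau\e^{\tau s}\sqrt{B(s)}\,\dd s .
\end{equation}
By (\ref{dec2}), $B(s)\le\exp\{-(s-1/\ell)_+^2/(2+2/\ell)\}$. The last integral is therefore at most $C(1+\tau)\e^{(1+1/\ell)\tau^2}\lesssim\e^{\tau^2}$, and $\e^{\tau^2}\le\e^{\gamma\tau^2/2}$ because $\gamma\ge2$. In view of (\ref{dec3}) and Proposition \ref{propmgf} b), the right-hand side of (\ref{key}) is $\lesssim n^{-1/2}\e^{\gamma\tau^2/2}$. As $\gamma\tau^2/2-\tau r=-r^2/(2\gamma)$, the claim follows.

\medskip
\noindent{\it The density of $V$.} By (\ref{dec1}), $v(x)=\int\varphi_0(x-z)V'(\dd z)$, where $\varphi_0$ is the density of $\Nd(0,\sigma_0^2\I)$ and $V'$ has mass at most one. Let $|y-x|\le\ell^{-1/2}$. If $|x-z|\le2\sigma_0\sqrt\ell$, then $\varphi_0(x-z)\le C\varphi_0(y-z)$. Otherwise, $\varphi_0(x-z)\le n^{-1}$ for large $n$. Hence $v(x)\le n^{-1}+Cv(y)$. For $x\ne0$, average over those $y$ that also satisfy $x^\top(y-x)>0$. This gives $v(x)\lesssim n^{-1}+V_u(|x|)$ with $u=x/|x|$. Together with (\ref{pstar}) and (\ref{Vtail}), we arrive at
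\[
|p(x)-\varphi(x)|\lesssim n^{-1}+n^{-1/2}\e^{-|x|^2/(2\gamma)},\qquad0<|x|\le R.
\]
Whichever of the two terms is larger, the integrand of $J_\gamma(p-\varphi)$ is $\lesssim n^{-1}$ at $x$. The ball of radius $R$ has volume $\lesssim1$, and its complement contributes $\lesssim n^{-1}$ by (\ref{dec1}). \bewend

\section{The role of $\gamma$}\label{secgamma}

We now compare $T_n$ with the best possible test. Two elementary facts will be used. First, since $(\sqrt p-\sqrt\varphi)^2\le\min\{|p-\varphi|,(p-\varphi)^2/\varphi\}$, we have
\begin{equation}\label{hD}
h(P)^2\le(2\pi)^{d/2}D_2(P).
\end{equation}
Second, if a normal law is within a small total variation distance $\delta$ of $\Phi$, then its mean and covariance matrix are within $C\delta$ of $0$ and $\I$. This follows by comparing the distribution functions of each projection $u^\top X$, $|u|=1$, at the points $0$ and $1$.

Part a) of the next theorem is classical and is included for comparison.

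\begin{thm}\label{thmexp}
Let $\gamma\ge2$, $\kappa\ge0$ and $\theta=2-2/\gamma$.
\begin{enumerate}
\item[a)] Each level-$\alpha$ test of $H_0$ has power at most $\alpha+\sqrt n\,h(P)$ at $P$.
\item[b)] For all $k$ and $L$, there are $C$ and $n_0$ such that $\pi_n(P)\ge1-2/n$ whenever $n\ge n_0$, $P\in{\cal M}_n(k,L)$ and $nh(P)^{2\theta}\ge(\log n)^C$. In particular, for $T_n^*$ it suffices that $nh(P)^2\ge(\log n)^C$.
\item[c)] Let $\gamma>2$ and $1\le\theta'<\theta$. There are $\sigma\in(0,1)$, $\delta>0$ and mixtures
\[
P_n=(1-\varepsilon_n)\Nd(0,\I)+\varepsilon_n\Nd(\mu_n,\sigma^2\I)
\]
such that $nh(P_n)^{2\theta'}\ge n^\delta$ for large $n$, and yet $\pi_n(P_n)\to\alpha$.
\end{enumerate}
\end{thm}

\noindent{\sc Proof.} a) The total variation distance of the $n$-fold products of $P$ and $Q\in{\cal N}_d$ is at most $\sqrt n\,H(P,Q)$.

b) By Theorem \ref{thmupper} and (\ref{hD}), it is enough to show that $J_\gamma(f)\lesssim n^{-1}$ implies $J_2(f)\lesssim n^{-1/\theta}$. Split the integral $J_2(f)$ at the radius $\rho$ given by $\rho^2=\gamma\ell/(\gamma-1)$. The inner part is at most $\e^{(1/2-1/\gamma)\rho^2}J_\gamma(f)\lesssim n^{-1/\theta}$. By (\ref{L1}), the outer part is $\lesssim n^{-1}+n^{-1/2}\e^{-\rho^2/(2\gamma)}\lesssim n^{-1/\theta}$.

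c) Choose $\sigma\in(0,1)$ and $\vartheta$ such that $\theta'<\vartheta<2-2/(\gamma-\sigma^2)$. Put $\varepsilon=\varepsilon_n=n^{-1/\vartheta}$, and take $\mu=\mu_n$ with $|\mu|^2=2\log(1/\varepsilon)$. If $g$ is the density of $\Nd(\mu,\sigma^2\I)$, then
\[
D_\gamma(P_n)\le\varepsilon^2\int(g-\varphi)^2\e^{|x|^2/\gamma}\,\dd x\le C\varepsilon^2\e^{|\mu|^2/(\gamma-\sigma^2)}=C\varepsilon^{2-2/(\gamma-\sigma^2)}.
\]
Hence $nD_\gamma(P_n)$ decays like a power of $n$, and Theorem \ref{thmlower} yields $\pi_n(P_n)\to\alpha$.

It remains to bound $h(P_n)$ from below. Suppose that $Q\in{\cal N}_d$ satisfies $H^2(P_n,Q)\le\varepsilon$. Then $Q$ is within total variation distance $2\sqrt\varepsilon$ of $\Phi$, and its parameters are within $C\sqrt\varepsilon$ of $(0,\I)$. For $A=\{x:\mu^\top x>|\mu|^2\}$, it follows that $Q(A)\le C\varepsilon/|\mu|=o(\varepsilon)$, whereas $P_n(A)\ge\varepsilon/2$. For large $n$ we thus have $H^2(P_n,Q)\ge(\sqrt{P_n(A)}-\sqrt{Q(A)})^2\ge\varepsilon/4$. Consequently, $h(P_n)^2\ge\varepsilon/4$, and any $\delta\in(0,1-\theta'/\vartheta)$ will do. \bewend

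\begin{rem}\rm
The mixtures in c) belong to ${\cal M}_n(2,\sigma^{-2})$, so the power of $T_n^*$ against them tends to one. For $\gamma=5$, the exponent is $\theta=8/5$. The proof of c) also works with $\sigma=1$ if $\theta'<2-2/(\gamma-1)$. Thus, for $\gamma=5$, even pure location mixtures rule out each exponent below $3/2$.
\end{rem}

\begin{rem}\rm
Some condition that excludes narrow components, such as (A2), is needed. Let $\varepsilon=n^{-3/4}$ and $P_n=(1-\varepsilon)\Phi+\varepsilon\Nd(0,n^{-2}\I)$. The argument in c), with $A$ a ball of radius $C/n$ about the origin, gives $nh(P_n)^2\ge n^{1/4}/4$. However, a sample from $P_n$ arises from a normal sample by replacing $O_\PP(n^{1/4})$ observations chosen at random. In the notation of Section \ref{seclower}, (\ref{psi1}) and the triangle inequality then give $\|\Delta_1\|+\|\Delta_2\|=O_\PP(n^{-1/4})$. Hence $\pi_n(P_n)\to\alpha$ for each regular weight.
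\end{rem}

Finally, we specialize to sparse contamination. Fix $\beta\in(1/2,1)$, $m\in\RR^d$ and a positive definite matrix $\Sigma$, and let
\begin{equation}\label{sparse}
P_n=(1-n^{-\beta})\Nd(0,\I)+n^{-\beta}\Nd\big(\sqrt{2\log n}\,m,\Sigma\big).
\end{equation}
With $\omega(z)=(z-m)^\top\Sigma^{-1}(z-m)$, put
\[
\beta_\gamma=\sup_{z\in\RR^d}\Big\{\min\Big(1,\frac12+\frac{|z|^2}\gamma\Big)-\omega(z)\Big\}.
\]

\begin{thm}\label{thmsparse}
Let the weight be regular, and let $P_n$ be given by {\rm(\ref{sparse})}. Then $\pi_n(P_n)\to1$ if $\beta<\beta_\gamma$, and $\pi_n(P_n)\to\alpha$ if $\beta>\beta_\gamma$. If $\beta>\beta_2$, no level-$\alpha$ test has asymptotic power above $\alpha$.
\end{thm}

\noindent{\sc Proof.} Let $\varepsilon=n^{-\beta}$, and let $g$ be the density of the second component. The function $j_x(y)=\min\{y,y^2\e^{|x|^2/\gamma}\}$, $y\ge0$, is increasing. It satisfies $j_x(cy)\le c^2j_x(y)$ for $c\ge1$, and hence $j_x(y+y')\le4j_x(y)+4j_x(y')$. At $x=\sqrt{2\ell}\,z$, the quantity $n\,j_x(\varepsilon g(x))$ is bounded above and below by constant multiples of $n^{e(z)}$, where
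\[
e(z)=\min\Big\{1-\beta-\omega(z),\ 2\Big(\frac12+\frac{|z|^2}\gamma-\beta-\omega(z)\Big)\Big\}.
\]

If $\beta>\beta_\gamma$, then $\sup e<0$. The region $\{\omega(z)<1\}$ has volume $\lesssim1$ in the variable $x$, and the integral of $n\varepsilon g$ over its complement is $\lesssim n^{-\beta}$. Moreover, $J_\gamma(\varepsilon\varphi)\le C\varepsilon^2$. Hence $nD_\gamma(P_n)$ decays like a power of $n$, and Theorem \ref{thmlower} applies. For $\gamma=2$, (\ref{hD}) and Theorem \ref{thmexp} a) give the last assertion.

If $\beta<\beta_\gamma$, then $e$ is positive on an open set. There are thus $K,\delta>0$ such that, for large $n$,
\begin{equation}\label{big}
n\int_{|x|\le K\sqrt\ell}j_x(\varepsilon g(x))\,\dd x\ge n^\delta .
\end{equation}
Suppose that, along a subsequence, $nJ_\gamma(p_a-\varphi)\lesssim1$ for some affine maps $a=a_n$. Here $p_a=(1-\varepsilon)\varphi_a+\varepsilon g_a$, in the notation of (\ref{defD}). By (\ref{L1}), $\int|\varphi_a-\varphi|\lesssim n^{-1/2}$. Since $J_\gamma$ is invariant under orthogonal maps, polar decomposition allows us to assume that the coefficients of $a$ differ from those of the identity by $\lesssim n^{-1/2}$. For $|x|\le K\sqrt\ell$ and large $n$, we then have $|\varphi_a-\varphi|\lesssim n^{-1/2}\varphi$ and $g\le2g_a$, whence $\varepsilon g\lesssim|p_a-\varphi|+n^{-1/2}\varphi$. So the left-hand side of (\ref{big}) is $\lesssim1$, a contradiction. Therefore $nD_\gamma(P_n)$ eventually exceeds each power of $\ell$, and Theorem \ref{thmupper} applies with $k=2$. \bewend

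\begin{rem}\rm
For $\Sigma=\I$ and $r=|m|^2$, the condition $\beta<\beta_\gamma$ reads $r>\rho_\gamma(\beta)$, where
\[
\rho_\gamma(\beta)=\begin{cases}(\gamma-1)(\beta-\frac12),&\frac12<\beta\le1-\frac1{2\gamma},\\[1mm]
\big(\sqrt{\gamma/2}-\sqrt{1-\beta}\big)^2,&1-\frac1{2\gamma}<\beta<1.\end{cases}
\]
This expression is strictly increasing in $\gamma$, and $\rho_2$ is the boundary of \cite{Ing} and \cite{DJ}. More generally, $\beta_2$ is the known boundary for a specified null law, see \cite{CJJ}, \cite{CW} and \cite{Kot}. What is new is that $T_n^*$ attains it, and the boundary for $\gamma>2$.

For $m=0$ and $\Sigma=\sigma^2\I$, we obtain $\beta_\gamma=\max\{1/2,1-\gamma/(2\sigma^2)\}$. If $\sigma^2=4$, as in the univariate mixtures simulated in \cite{HV}, then $T_{n,5}$ is asymptotically powerless for each $\beta>1/2$, while $T_n^*$ is consistent for $1/2<\beta<3/4$.
\end{rem}

\section{Conclusion}\label{secconcl}

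On the classes ${\cal M}_n(k,L)$, the power of the Henze--Visagie test is determined, up to logarithmic factors, by $nD_\gamma$. Relative to the best possible test, the required sample size is raised in the worst case to the power $2-2/\gamma$. The condition $\gamma>2$, under which the limit null distribution was derived in \cite{HV}, therefore excludes precisely the value at which this loss vanishes. The average (\ref{star}) removes the loss and keeps the limit theorem, and it does not depend on $k$ or $L$.

These results are asymptotic, with $d$ fixed, and they do not say which $\gamma$ is best in small samples. The power of $\log n$ produced by the proof grows quickly with $k$, and we have not determined its smallest admissible value.

\section{Appendix: Technical proofs}\label{secapp}

In Propositions \ref{propmgf} and \ref{propdec}, we use the notation of the proof of Theorem \ref{thmupper}, and $n$ is large.

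\begin{prop}\label{propmgf}
Assume {\rm(\ref{small})}, and put $g(z)=\e^{-z^\top z/2}M(z)$, $z\in\CC^d$.
\begin{enumerate}
\item[a)] We have $\max_j|y_j|\le K\sqrt\ell$, where $K=2\gamma+8$.
\item[b)] Fix $K'>0$ and a multi-index $\nu\ne0$. For real $t$ with $|t|\le K'\sqrt\ell$,
\[
|\partial^\nu g(t)|\lesssim n^{-1/2}\e^{(\gamma-1)|t|^2/2},\qquad|M(t)-\e^{|t|^2/2}|\lesssim n^{-1/2}\e^{\gamma|t|^2/2}.
\]
\end{enumerate}
\end{prop}

\noindent{\sc Proof.} a) Suppose that $|y_1|>K\sqrt\ell$, and let $t$ lie in the unit ball about $\sqrt\ell\,y_1/|y_1|$. Then $|t|^2\le2\ell$ and $t^\top y_1\ge K\ell/2$. Since $\e^s(s-|t|^2)\ge-\e^{|t|^2}$ for each real $s$,
\[
t^\top\big(M'(t)-tM(t)\big)=\frac1n\sum_{j=1}^n\e^{t^\top y_j}(t^\top y_j-|t|^2)\ge n^{K/2-1}-n^2\ge n^{\gamma+2}.
\]
On this ball $w\ge n^{-2\gamma}(1+2\ell)^{-\kappa}$, which contradicts (\ref{small}).

b) For real $t$ we have $g'(t)=\e^{-|t|^2/2}(M'(t)-tM(t))$. Fix $t$ and a coordinate $i$, and put $U(z)=\partial_ig(t+z/\sqrt\ell)$. On the cube $[-1,1]^d$, we have $|t+z/\sqrt\ell|^2=|t|^2+O(1)$. So (\ref{small}) shows that the $L^2$-norm of $U$ on the cube is $\lesssim n^{-1/2}\e^{(\gamma-1)|t|^2/2}$.

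By a), $|U(\zeta z)|\le\e^{C\ell}$ if $z$ lies in the cube and $\zeta\in\CC$, $|\zeta|\le\ell$. Let $U_N$ be the Taylor polynomial of $U$ of degree $N=\lceil\ell\rceil$. Cauchy's estimates in $\zeta$ show that $|U-U_N|\le\e^{C\ell}\ell^{-\ell}\le n^{-1}$ on the cube. Markov's inequality for polynomials and the expansion in Legendre polynomials give, for each fixed multi-index $\nu'$,
\[
|\partial^{\nu'}U(0)|=|\partial^{\nu'}U_N(0)|\le N^{2|\nu'|}\sup_{[-1,1]^d}|U_N|\le N^{2|\nu'|}(N+1)^d\,\|U_N\|_{L^2([-1,1]^d)}.
\]
This proves the first bound. The second follows by integrating $g'$ from $0$ to $t$, since $g(0)=1$. \bewend

\bigskip
The next result controls a finite normal mixture by finitely many moments. Bounds of this type are known, see \cite{MV} and \cite{HK}, where components are also grouped according to their distances. What matters here is that both estimates are linear in $\delta$. Removing exponential terms one at a time by differential operators is a classical device, cf.\ \cite{VPT}.

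\begin{prop}\label{propexp}
For $j=1,\ldots,k$, let $p_j\ge0$ and $q_j(s)=a_js+b_js^2/2$ with $a_j,b_j\in\CC$, and write $[q_j]=|a_j|+|b_j|$. Put
\[
F=\sum_{j=1}^kp_j\e^{q_j}-1,\qquad\delta=\max_{0\le m<2^{k+1}}|F^{(m)}(0)|.
\]
There is a constant $C$, depending only on $k$, with the following properties.
\begin{enumerate}
\item[a)] If $\Lambda\ge2$, $[q_j]\le\Lambda$ for all $j$, and $[q_1]\ge1/\Lambda$, then $p_1\le\Lambda^C\delta$.
\item[b)] If $[q_j]\le\eta\le1$ for all $j$, then $|F(s)|\le C\delta(1+s)^C\e^{C\eta(s+s^2)}$ for $s\ge0$.
\end{enumerate}
\end{prop}

\noindent{\sc Proof.} Put $q_0=0$ and ${\cal L}_q=\dd/\dd s-q'$. For a polynomial $U$ and quadratics $q,r$,
\begin{equation}\label{Lq}
{\cal L}_r(U\e^q)=\big(U'+(q'-r')U\big)\e^q .
\end{equation}
Thus ${\cal L}_r$ raises the degree of $U$ by at most one, and it acts on $U$ by differentiation if $q=r$. Given quadratics $r_0,\ldots,r_{J-1}$, the operator
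\begin{equation}\label{defDop}
{\cal D}={\cal L}_{r_{J-1}}^{2^{J-1}}\cdots{\cal L}_{r_1}^{2}{\cal L}_{r_0}
\end{equation}
has order $2^J-1$. It annihilates each $\e^{r_i}$, because the factors to the right of ${\cal L}_{r_i}^{2^i}$ produce a polynomial of degree less than $2^i$.

b) Form ${\cal D}$ from $q_0,\ldots,q_k$. Applying its first-order factors to $f_0=F$ one after another yields functions $f_0,\ldots,f_N$, where $N=2^{k+1}-1$ and $f_N=0$. We have $|f_m(0)|\le C\delta$. If $f_{m+1}={\cal L}_qf_m$, then $f_m(s)=\e^{q(s)}\big(f_m(0)+\int_0^s\e^{-q}f_{m+1}\big)$, and hence
\[
\sup_{[0,s]}|f_m|\le\e^{2\eta(s+s^2)}\Big(C\delta+s\sup_{[0,s]}|f_{m+1}|\Big).
\]
Downward induction on $m$ proves b).

a) Let $|U|_\infty$ be the largest modulus of the coefficients $U_m$ of a polynomial $U$ of degree at most $D$. Suppose that $0<\rho\le1/2$ and $\rho\le|a|+|b|\le1/\rho$, and put $\widetilde U=U'+(a+bs)U$. We first show that
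\begin{equation}\label{inv}
|U|_\infty\le\rho^{-C}|\widetilde U|_\infty,\qquad C=C(D).
\end{equation}
If $b\ne0$, solve $\widetilde U_{m+1}=bU_m+aU_{m+1}+(m+2)U_{m+2}$ successively for $U_D,\ldots,U_0$. This gives $|U|_\infty\le C(\rho|b|)^{-D-1}|\widetilde U|_\infty$. If $|b|\le\rho/2$, then $|a|\ge\rho/2$, and solving $U'+aU=\widetilde U-bsU$ in the same way gives
\[
|U|_\infty\le C_0\rho^{-D-1}\big(|\widetilde U|_\infty+|b|\,|U|_\infty\big)
\]
with some $C_0=C_0(D)\ge1$. Use the second estimate if $|b|\le\rho^{D+1}/(2C_0)$, and the first one otherwise. This proves (\ref{inv}).

Let $A\ge2$ be a constant to be fixed below, and put $\rho_i=(2\Lambda)^{-A^i}$. At least one of the $k+1$ intervals $[\rho_{i+1},\rho_i)$, $0\le i\le k$, contains none of the $k$ numbers $[q_j-q_1]$, $j\in\{0,2,\ldots,k\}$. Put $\rho=\rho_i$ for such an $i$. Call $j$ \emph{far} if $[q_j-q_1]\ge\rho$, and \emph{near} otherwise. Then $0$ is far, $1$ is near, and each near $j$ satisfies $[q_j-q_1]<\rho^A$. Also, $[q_j-q_1]\le1/\rho$ for all $j$.

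Form ${\cal D}$ as in (\ref{defDop}) from the far $q_j$. By (\ref{Lq}) and (\ref{inv}), we have ${\cal D}\e^{q_1}=U\e^{q_1}$, where $U$ has degree less than $2^k$ and $|U|_\infty\ge\rho^C$. The Taylor coefficients of $\e^{-q_1}$ of order less than $2^k$ are bounded by $\rho^{-C}$. Hence there is an $m<2^k$ such that the linear functional $\chi(f)=({\cal D}f)^{(m)}(0)$ satisfies $|\chi(\e^{q_1})|\ge\rho^{C_1}$. Furthermore, $\chi(\e^q)$ is a polynomial in the coefficients of $q$, with Lipschitz constant at most $\rho^{-C_2}$ on $\{[q]\le\Lambda\}$. The constants $C_1,C_2\ge1$ depend only on $k$, and not on $A$.

Now fix $A=C_1+C_2+1$. Then $|\chi(\e^{q_j})/\chi(\e^{q_1})-1|\le1/2$ for each near $j$, while $\chi(\e^{q_j})=0$ for each far $j$. Since the $p_j$ are non-negative,
\[
\frac{p_1}2\le\mathrm{Re}\,\frac{\chi(F)}{\chi(\e^{q_1})}\le\rho^{-C}\delta .
\]
The last step uses that $\chi$ involves only derivatives of order less than $2^{k+1}$. As $\rho\ge(2\Lambda)^{-A^k}$, assertion a) follows. \bewend

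\begin{prop}\label{propdec}
Let $P\in{\cal M}_n(k,L)$, and assume {\rm(\ref{VC})} and {\rm(\ref{small})}. Then there are a constant $\sigma_0>0$, a radius $R=O(\sqrt\ell)$ and a Borel set $\Theta_*$ for which {\rm(\ref{dec1})--(\ref{dec3})} hold.
\end{prop}

\noindent{\sc Proof.} {\it Step 1: no component is narrow.} By Proposition \ref{propmgf} b), the MGF of $u^\top y$ under $\widehat P$ converges to $\e^{s^2/2}$ along any sequence of unit vectors $u$ and of configurations satisfying our assumptions. The continuity theorem, P\'olya's theorem and (\ref{VC}) show that $|P(A)-\Phi(A)|\to0$, uniformly over half-spaces $A$ and over these configurations.

By (A1) and (A2), there is a $\mu_*$ with $\Pi(\mu=\mu_*,\Sigma\preceq L\Sigma_0)\ge1/(2kL)$. For a unit vector $u$, put $s^2=Lu^\top\Sigma_0u$. The slab $\{y:|u^\top(y-\mu_*)|\le s\}$ has $P$-measure at least $1/(4kL)$ and $\Phi$-measure at most $s$. Thus $s\ge1/(8kL)$, and the first part of (\ref{dec1}) follows.

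\medskip
\noindent{\it Step 2: few components are remote or wide.} By Proposition \ref{propmgf} a) and (\ref{VC}), we have $P(u^\top y>K\sqrt\ell)\le\lambda^2$ for each unit vector $u$. With $R_0=K\sqrt{d\ell}$, this gives $P(|y|>R_0)\le2d\lambda^2\lesssim n^{-1}$. Put $K_1=2K^2d$ and
\[
\Theta=\big\{(\mu,\Sigma)\in\Theta_0:|\mu|\le R_0,\ \Sigma\preceq K_1\I\big\}.
\]
If $|\mu|>R_0$, then $\Nd(\mu,\Sigma)$ assigns mass at least $1/2$ to $\{|y|>R_0\}$. If $|\Sigma|>K_1$, this mass is at least the standard normal tail probability at $\sqrt{\ell/2}$, which exceeds $n^{-1/2}$. Together with (A1), we obtain
\begin{equation}\label{thetac}
\Pi(\Theta^c)\le n^{-1/2}+\sqrt n\,P(|y|>R_0)\lesssim n^{-1/2}.
\end{equation}
Put $R=R_0+3\sqrt{K_1\ell}$. Then $\Phi$ and each component in $\Theta$ assign mass at most $n^{-2}$ to $\{|y|>R\}$. In particular, (\ref{dec1}) holds.

\medskip
\noindent{\it Step 3: moments.} With $q$ as in (\ref{defq}), put $F(z)=\int_\Theta\e^{q(z)}\dd\Pi-1$. We claim that
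\begin{equation}\label{jet}
|\partial^\nu F(0)|\lesssim n^{-1/2},\qquad|\nu|\le2^{k+1}.
\end{equation}
For $\nu=0$, this is (\ref{thetac}). Let $1\le m\le2^{k+1}$, let $u$ be a real unit vector, and define the Hermite polynomials by $\e^{sx-s^2/2}=\sum_m\He_m(x)s^m/m!$. The integral $\int\He_m(u^\top y)\,\dd\widehat P$ is the $m$-th derivative of $g(su)$ at $s=0$. By Proposition \ref{propmgf} b), its modulus is $\lesssim n^{-1/2}$.

Let $\widetilde\He_m$ be the continuous function that equals $\He_m$ on $[-R,R]$ and is constant on either side of this interval. Its supremum norm and its total variation are $\lesssim1$, and its integral with respect to $\widehat P$ is that of $\He_m$. By (\ref{VC}), $|\widehat P(A)-P(A)|\le2\lambda$ for half-spaces, so that integration by parts gives $|\int\widetilde\He_m(u^\top y)\,\dd P|\lesssim n^{-1/2}$. The components outside $\Theta$ contribute $\lesssim n^{-1/2}$ to this integral, by (\ref{thetac}). For those in $\Theta$, replacing $\widetilde\He_m$ by $\He_m$ causes an error $\lesssim n^{-1}$, by the Cauchy--Schwarz inequality and the choice of $R$. The resulting integral is the $m$-th derivative of $F(su)$ at $s=0$. As $u$ was arbitrary, polarization yields (\ref{jet}).

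\medskip
\noindent{\it Step 4: the set $\Theta_*$.} Let $\Theta_*$ consist of all $(\mu,\Sigma)\in\Theta$ with $|\mu|+|\Sigma-\I|\le1/\ell$. Then (\ref{dec2}) holds, and it remains to prove (\ref{dec3}).

Suppose first that $\Theta_0$ has at most $k$ elements. For a point of $\Theta\setminus\Theta_*$, choose a real unit vector $u$ with $|u^\top\mu|+|u^\top(\Sigma-\I)u|\ge1/(2\ell)$. Apply Proposition \ref{propexp} a) to $s\mapsto F(su)$, with $\Lambda=2\ell$. By (\ref{jet}), the point has $\Pi$-mass $\lesssim n^{-1/2}$. The coefficients of $q$ are $\lesssim1$ on $\Theta$, so (\ref{jet}) also holds with $F_*$ in place of $F$. Now apply Proposition \ref{propexp} b), with $\eta=1/\ell$, to $s\mapsto F_*(su)$ for each unit vector $u\in\CC^d$. This gives (\ref{dec3}).

Suppose next that $\mu$ is constant on $\Theta_0$. The first-order derivatives in (\ref{jet}), together with (\ref{thetac}), show that $|\mu|\lesssim n^{-1/2}$. Put $a=u^\top\mu$ and $b=u^\top(\Sigma-\I)u$ for a real unit vector $u$. The second and fourth derivatives of $\e^{q(su)}$ at $0$ are $a^2+b$ and $a^4+6a^2b+3b^2$. Since $b$ is bounded on $\Theta$ and $u$ is arbitrary, (\ref{jet}) yields
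\[
\Big|\int_\Theta(\Sigma-\I)\,\dd\Pi\Big|+\int_\Theta|\Sigma-\I|^2\,\dd\Pi\lesssim n^{-1/2}.
\]
By Chebyshev's inequality, $\Pi(\Theta\setminus\Theta_*)\lesssim n^{-1/2}$, and hence the last display remains true with $\Theta_*$ in place of $\Theta$. Finally, $|\e^q-1-q|\le|q|^2\e^{|q|}$ implies
\begin{align*}
|F_*(z)|&\le\Pi(\Theta_*^c)+\Big|\int_{\Theta_*}q(z)\,\dd\Pi\Big|+\int_{\Theta_*}|q(z)|^2\e^{|q(z)|}\,\dd\Pi\\
&\lesssim n^{-1/2}(1+|z|)^4\,\e^{(|z|+|z|^2)/\ell},
\end{align*}
which gives (\ref{dec3}). \bewend

\end{document}
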